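# ON THE BIAS OF RETROSPECTIVE SOLUTIONS AND THE CHOICE OF SAMPLE SIZES IN NONSMOOTH CONVEX SIMULATION-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective Approximation (RA) reports a weighted average of solutions to independent sample-path problems. Averaging reduces variance but not bias, so the bias decides how fast the sample sizes must grow. When sample paths have kinks, linearizing the solution from $m$ paths can leave an error of order $m^{-3/4}$, which is too large to determine the bias.

We treat arbitrary convex, uniformly Lipschitz sample paths in any fixed dimension. We assume an interior minimizer, a locally Lipschitz Hessian of the *expected* objective, and nonsingular Hessian and gradient covariance. We prove that (i) the bias is $O(1/m)$; (ii) its leading term has a closed form if these two matrices are differentiable at the minimizer and the gradient is nonlattice; and (iii) when that term is nonzero and the problems are solved accurately, the average of $k$ solutions from $N_k$ paths is asymptotically as precise as one solution from all the paths exactly when $k^2/N_k\to0$. With slightly more smoothness of the two matrices, a modified algorithm tolerates slower growth.

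## 1 INTRODUCTION AND PROBLEM STATEMENT

In Simulation-Optimization (SO), the objective is often smooth although the simulated functions are not. Newsvendor costs, conditional value-at-risk and the recourse costs of linear programs have kinks at random locations, which disappear on taking expectations. We study the following version of the problem.

**Given:** A compact convex set $\mathfrak D\subset\mathbb R^q$, and a simulation producing independent copies $Y_1,Y_2,\dots$ of a random convex function $Y:\mathfrak D\to\mathbb R$ with finite mean $G$.

**Find:** The minimizer $x^*$ of $G$, assumed to be unique and interior to $\mathfrak D$.

Let $X_m^*$ be any measurable minimizer of $Y_1+\dots+Y_m$ over $\mathfrak D$. Write $b_m=\mathrm E X_m^*-x^*$ for its bias and $v_m$ for the trace of its covariance. In iteration $k$, RA draws $m_k$ new paths and finds a point $X_k$ within $\varepsilon_k$ of a minimizer of their sum. The algorithm of Pasupathy (2006) then reports

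$$\overline X_k=\frac1{N_k}\sum_{j\le k}m_jX_j,\qquad N_k=\sum_{j\le k}m_j .$$

That paper chooses the tolerance from the larger of the variance and the squared bias of a single solution. It suggests that $\{m_k\}$ then does little beyond fixing how often a solution is reported. For $\overline X_k$, however, bias and variance accumulate differently. This raises three questions.

(i) How large is the bias when the sample paths are not smooth?

(ii) Which sample-size sequences make $\overline X_k$ as precise as one solution computed from all $N_k$ paths?

(iii) Can the algorithm be modified to allow more slowly growing sequences?

Sections 3, 4 and 5 address them in turn. The main result is that $b_m=O(1/m)$ under conditions A.1–A.3 below. Under an additional differentiability condition and a nonlattice condition,

$$m\,b_m\to\beta:=\tfrac12H(x^*)^{-1}\nabla T(x^*),\qquad T(x)=\operatorname{tr}\big(H(x)^{-1}\Sigma(x)\big).\tag{1}$$

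Here $H(x)=\nabla^2G(x)$ and $\Sigma(x)=\operatorname{Cov}\nabla Y(x)$. All smoothness conditions concern these averaged quantities. No particular form is assumed for the kinks.

## 2 LITERATURE REVIEW

We discuss the bias of solutions. The bias of optimal values is a separate subject.

### 2.1 Retrospective Approximation and Averaging

RA is due to Chen and Schmeiser (2001). Pasupathy (2010) relates the growth of $\{m_k\}$ to the work of the inner solver, and Chen et al. (2026) analyze solvers for nonsmooth sample-path problems. The restriction found here is statistical and persists when every problem is solved exactly.

Averages of subsample solutions also arise in stochastic programming (Birge 2023) and in distributed estimation. For sufficiently smooth paths, Zhang, Duchi, and Wainwright (2013) show that $N$ paths can be divided into about $\sqrt N$ batches without loss in the rate.

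### 2.2 Expansions of Sample-Path Solutions

For smooth paths, the $1/m$ term of the bias follows from Taylor expansion (Rilstone, Srivastava, and Ullah 1996). Its representation through the gradient of a trace, as in (1), appears in Kosmidis and Lunardon (2024). Our contribution is its validity without path smoothness.

For general convex paths, Niemiro (1992) gives a linear representation of $X_m^*$. With kinks, the remainder can be of order $m^{-3/4}$, as it is for sample quantiles (Kiefer 1967). Used as a bias bound, this justifies $m_k\asymp k^p$ only for $p>2$. We obtain $p>1$, and show that this is sharp.

The closest results concern linear quantile regression. Portnoy (2012) obtains a normal approximation at nearly the rate $m^{-1/2}$. Volgushev, Chao, and Cheng (2019) determine the permissible number of batches up to logarithmic factors. Franguridi, Gafarov, and Wüthrich (2020) derive a second-order bias formula. These arguments use the special form of the quantile loss. We know of no corresponding result for general convex paths in several dimensions.

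Our proof starts from a Kac–Rice formula for the density of a minimizer, as used by Skovgaard (1990) and Almudevar, Field, and Robinson (2000). The new difficulty is to control the determinant of the sample Hessian when only its first moment is bounded. For this we combine an estimate of Chern–Levine–Nirenberg type with the double-divergence form of the $2\times2$ Hessian minors (Iwaniec 2001). The use of kernels with compactly supported Fourier transforms follows Stone (1965). Areces, Duchi, and Sommers (2026) use random linear perturbations for a different purpose, that of finding stationary points.

## 3 CONDITIONS FOR A BIAS OF ORDER 1/m

The basic conditions are as follows.

**A.1** Every sample path is convex and $L$-Lipschitz on $\mathfrak D$, with $L$ nonrandom.

**A.2** The minimizer $x^*$ is interior, $G$ has a Lipschitz Hessian near $x^*$, and $H=H(x^*)$ is positive definite.

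**A.3** The matrix $\Sigma=\Sigma(x^*)$ is positive definite.

At a fixed $x$ near $x^*$, each right partial derivative of $Y$ is at least the left one, and the two have the same mean. Hence $Y$ is differentiable at $x$ with probability one (w.p.1), and $\Sigma(x)$ is well defined. Put $\xi=\nabla Y(x^*)$ and $V=H^{-1}\Sigma H^{-1}$.

Some statements need further conditions.

**B.1** $H(\cdot)$ and $\Sigma(\cdot)$ are differentiable at $x^*$.

**B.2** The vector $\xi$ is nonlattice: $|\mathrm Ee^{i\langle s,\xi\rangle}|<1$ for all $s\ne0$.

**B.3** B.1 holds with first-order Taylor remainders $O(\|x-x^*\|^2)$.

Let $\Phi=Y_1+\dots+Y_m$, and let $X_m(\theta)$ minimize $\Phi(x)-\langle\theta,x\rangle$ over $\mathfrak D$. This minimizer is unique for almost every $\theta$, because the convex conjugate of $\Phi$ is differentiable almost everywhere.

A *dither* is a random vector $\Theta$, independent of the paths, with an even Schwartz density whose Fourier transform vanishes outside $\{\|s\|\le1/L\}$. One such density is the normalized square of the inverse Fourier transform of a narrow, smooth, even bump.

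**Theorem 1** *Assume A.1–A.3, and let $Z\sim N(0,V)$. Then the following hold, uniformly over the choice of minimizer $X_m^*$.*

*(a) There is a constant $C$ such that, for all $m$ and all 1-Lipschitz $f$,*

$$\big|\mathrm Ef\big(\sqrt m(X_m^*-x^*)\big)-\mathrm Ef(Z)\big|\le C/\sqrt m .$$

*Moreover, $\|b_m\|\le C/m$ and $mv_m\to\operatorname{tr}V$.*

*(b) Under B.1 and B.2, $mb_m\to\beta$.*

*(c) Under B.1, any fixed dither satisfies $m(\mathrm EX_m(\Theta)-x^*)\to\beta$. Under B.3, the error in this limit is $O(m^{-1/2}\log^Cm)$.*

Convexity cannot be dropped. Take $Y(x)=x^2/2+\xi(x+\frac23|x|^{3/2})$ on $[-1,1]$, with $\xi$ a random sign. If $\bar\xi$ is the sample mean, the stationarity equation gives $X_m^*=-\bar\xi+|\bar\xi|^{3/2}+O(\bar\xi^2)$. The bias is then of order $m^{-3/4}$.

Nor can B.2 be dropped from (b). Take $Y(x)=(x-U)_+-x/3$, with $U$ uniform on $\mathfrak D=[0,1]$. If $3\nmid m$, then $\mathrm EX_m^*=\lceil m/3\rceil/(m+1)$. So $mb_m$ has limit points $0$ and $1/3$, while $\beta=1/6$.

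### 3.1 Preliminaries

Formula (1) transforms correctly under affine changes of variable, so in the proof we take $x^*=0$ and $H=I$. Put $\ell=\log m$, with $m$ large. The constants $c,C>0$ may change between lines. They depend only on the problem and on the kernel introduced below.

**Lemma 1** *Assume A.1 and A.2.*

*(a) For $x$ near $0$ and small $t$,*

$$\mathrm E\sup\{\|g-\nabla Y(x)\|:\ g\in\partial Y(x+y),\ \|y\|\le t\}\le Ct .$$

*In particular, $\Sigma(\cdot)$ is Lipschitz near $0$.*

*(b) If $\|\theta\|\le\sqrt m$, then with probability at least $1-Ce^{-c\ell^2}$ every minimizer $X_m(\theta)$ has norm less than $\ell/\sqrt m$.*

**Proof:** (a) The function $B(y)=Y(x+y)-Y(x)-\langle\nabla Y(x),y\rangle$ is convex and nonnegative, with $\mathrm EB(y)\le C\|y\|^2$. Its maximum on $[-2t,2t]^q$ is attained at a vertex, and so has mean at most $Ct^2$. A subgradient of $B$ at a point with $\|y\|\le t$ has norm at most this maximum divided by $t$.

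(b) Put $r=\ell/\sqrt m$. Fix a finite set of unit vectors $u$ such that every $X$ has $\langle u,X\rangle\ge0.9\|X\|$ for one of them, and let $x_u=ru/2$. By A.2 and Hoeffding's inequality, with the stated probability,

$$\|\nabla\Phi(x_u)-\theta-mx_u\|\le mr/10\quad\text{for all }u .$$

If $\|X\|\ge r$, the corresponding $u$ gives $\langle\nabla\Phi(x_u)-\theta,X-x_u\rangle\ge(0.2-0.15)mr\|X\|>0$. By convexity, $X$ is not a minimizer. □

We also use the mixed discriminant $D(A_1,\dots,A_q)$, the symmetric multilinear form with $D(A,\dots,A)=\det A$. It is nonnegative on positive semidefinite matrices (Bapat 1989). Expanding $\det(S+tA)$ shows that

$$qD(A,S,\dots,S)=\det S\,\operatorname{tr}(S^{-1}A)$$

for invertible $S$, and that $D(A,A,I,\dots,I)$ is a positive multiple of $(\operatorname{tr}A)^2-\operatorname{tr}A^2$.

**Lemma 2** *Let $F_1,\dots,F_q$ be smooth convex functions on a closed ball $U$, and let $o_j=\operatorname{diam}\nabla F_j(U)$. Then*

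$$\int_UD(\nabla^2F_1,\dots,\nabla^2F_q)\,dx\le C_q\,o_1\cdots o_q .$$

**Proof:** If some $o_j=0$, the integrand vanishes. Otherwise let $F=\sum_jF_j/o_j$. By multilinearity and nonnegativity, the integrand is at most $o_1\cdots o_q\det\nabla^2F$. The integral of $\det\nabla^2F$ is the volume of $\nabla F(U)$, a set of diameter at most $q$. □

### 3.2 An Expansion for the Perturbed Solution

Call a real Schwartz function $h$ an *admissible kernel* if its Fourier transform $\hat h$ has compact support and $|\mathrm Ee^{i\langle s,\xi\rangle}|<1$ at every nonzero $s$ in that support. Translates and polynomial multiples of admissible kernels are admissible.

A dither density is admissible. Indeed, in the original coordinates, $\langle s,\xi\rangle$ is nonconstant and lies in $[-1,1]$ when $0<\|s\|\le1/L$, and admissibility is preserved by our change of variable.

Let $x\mapsto\dot Hx$ and $x\mapsto\dot\Sigma x$ be the matrix-valued derivatives of $H(\cdot)$ and $\Sigma(\cdot)$ at $0$ when B.1 holds. Otherwise let both be zero. With $x$ restricted to a fixed small ball, define

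$$\varpi(t)=\sup_{0<\|x\|\le t}\frac{\|H(x)-I-\dot Hx\|+\|\Sigma(x)-\Sigma-\dot\Sigma x\|}{\|x\|},$$

$$e_m=\int\varpi(\|z\|/\sqrt m)\,e^{-c\|z\|^2}dz+\frac{\ell^C}{\sqrt m}.$$

By A.2 and Lemma 1(a), $e_m=O(1)$. Under B.1, $e_m\to0$. Under B.3, $e_m=O(\ell^C/\sqrt m)$.

For a symmetric matrix field $M$, define

$$(\mathcal PM)_a=\sum_b\partial_bM_{ab}-\tfrac12\partial_a\operatorname{tr}M,\qquad \mathcal QM=\sum_{a,b}\partial_a\partial_bM_{ab}-\Delta\operatorname{tr}M .$$

If $g$ and $A$ are the gradient and Hessian of a smooth function, the product rule gives

$$\mathcal P(gg^T)=g\operatorname{tr}A,\qquad \mathcal Q(gg^T)=(\operatorname{tr}A)^2-\operatorname{tr}A^2.\tag{2}$$

These identities let us express the troublesome Hessian moments through the gradient covariance.

Let $\varphi_S$ be the $N(0,S)$ density, let $\varphi=\varphi_\Sigma$, and let $\tau$ be the constant vector $\mathcal P(z\mapsto\dot\Sigma z)$. Set

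$$\pi(z)=\operatorname{tr}(\dot Hz)\,\varphi+\tfrac12\langle(\dot Hz)z,\nabla\varphi\rangle+\tfrac12\operatorname{tr}\big((\dot\Sigma z)\nabla^2\varphi\big)+\tfrac16\mathrm E\langle\xi,\nabla\rangle^3\varphi+\langle\tau,\nabla\varphi\rangle .$$

**Proposition 1** *Assume A.1–A.3. Let $h$ be admissible, with $h_0=\int h$ and $h_1=\int\theta h(\theta)\,d\theta$. Then, uniformly over 1-Lipschitz $f$ with $f(0)=0$,*

$$\int h(\theta)\,\mathrm Ef\big(\sqrt mX_m(\theta)\big)d\theta=\int f\Big(h_0\varphi+\frac{h_0\pi-\langle h_1,\nabla\varphi\rangle}{\sqrt m}\Big)dz+O\Big(\frac{e_m}{\sqrt m}\Big).\tag{3}$$

**Proof:** *Step 1: localization and smoothing.* Fix a smooth cutoff $0\le\chi\le1$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Replace $f$ by $\psi(z)=f(z)\chi(z/\ell)$, whose Lipschitz constant is $O(1)$. By Lemma 1(b), compactness of $\mathfrak D$, and the rapid decay of $h$ and $\varphi$, both integrals in (3) change by $O(m^{-2})$.

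On a fixed closed ball about $0$ in the interior of $\mathfrak D$, convolve each path with a smooth probability density supported in a ball of radius $\delta\le m^{-2}$. Let $g_i(x)$ and $A_i(x)$ be the gradient and Hessian of the $i$th smoothed path. Let $X^\delta(\theta)$ be the corresponding perturbed minimizer over the fixed ball. The area formula, with uniqueness of the minimizer for almost every $\theta$, gives

$$\int h(\theta)\psi\big(\sqrt mX^\delta(\theta)\big)d\theta=\int\psi(\sqrt mx)\,h\Big(\sum_ig_i(x)\Big)\det\Big(\sum_iA_i(x)\Big)dx.\tag{4}$$

As $\delta\to0$, the smoothed paths converge uniformly. By convexity, an interior minimizer over the ball also minimizes over $\mathfrak D$. So the left side of (4) converges boundedly to $\int h(\theta)\psi(\sqrt mX_m(\theta))d\theta$. It suffices to estimate the mean of the right side uniformly in $\delta$.

From now on $x=z/\sqrt m$ with $\|z\|\le4\ell$, and $\varpi$ stands for $\varpi(\|x\|)$. Let $\mu=\mathrm Eg_1(x)$, $\eta_i=g_i(x)-\mu$, $S=\operatorname{Cov}\eta_1$ and $\zeta=\sqrt m\mu$. By Lemma 1(a) and A.2, smoothing changes the gradient moments and the mean Hessian by $O(\delta)$. Hence

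$$\zeta\approx z+\frac{(\dot Hz)z}{2\sqrt m},\qquad S\approx\Sigma+\frac{\dot\Sigma z}{\sqrt m},\qquad \mathrm EA_1\approx I+\frac{\dot Hz}{\sqrt m},\tag{5}$$

each with error $O\big(\varpi(1+\|z\|^2)/\sqrt m+1/m\big)$. Also $\mathrm E\|\eta_1-\nabla Y_1(0)\|=O(\ell/\sqrt m)$.

For $M(x)=\mathrm E\,g_1(x)g_1(x)^T=S+\mu\mu^T$, we may therefore write

$$M(z/\sqrt m)=\Sigma+\frac{\dot\Sigma z+R(z)}{\sqrt m},\qquad \|R(z)\|\le C\varpi(1+\|z\|^2)+\frac{\ell^C}{\sqrt m}.\tag{6}$$

The field $R$ is smooth. We will not need bounds on its derivatives.

*Step 2: a local limit expansion.* For $0\le p\le q$ and $\|w\|\le2qL$, we claim that

$$m^{q/2}\,\mathrm Eh\Big(m\mu+w+\sum_{i=p+1}^m\eta_i\Big)=h_0\varphi_S(\zeta)+\frac{\langle h_0w-h_1,\nabla\varphi_S(\zeta)\rangle+\frac{h_0}6\mathrm E\langle\eta_1,\nabla\rangle^3\varphi_S(\zeta)}{\sqrt m}+O\Big(\frac1m\Big).\tag{7}$$

Let $\gamma$ be the characteristic function of $\eta_1$. With $\hat h(s)=\int h(\theta)e^{-i\langle s,\theta\rangle}d\theta$, Fourier inversion writes the left side as

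$$(2\pi)^{-q}\int\hat h(t/\sqrt m)\,e^{i\langle t,w\rangle/\sqrt m}\,e^{i\langle t,\zeta\rangle}\,\gamma(t/\sqrt m)^{m-p}\,dt .$$

On the support of $\hat h$ we have $|\gamma(s)|\le e^{-c\|s\|^2}$. Near zero this follows from A.3 and boundedness of $\eta_1$. Away from zero it follows from admissibility, compactness, and $\mathrm E\|\eta_1-\nabla Y_1(0)\|\to0$.

Expanding $\log\gamma$ near zero now gives, for $t/\sqrt m$ in that support,

$$\gamma(t/\sqrt m)^{m-p}=e^{-t^TSt/2}\Big(1+\frac{\mathrm E(i\langle t,\eta_1\rangle)^3}{6\sqrt m}\Big)+O\big(m^{-1}e^{-c\|t\|^2}\big).$$

For all $t$, the first two factors of the integrand multiply to $h_0+i\langle h_0w-h_1,t\rangle/\sqrt m+O(\|t\|^2/m)$. Integration proves (7).

We next expand

$$\det\Big(\sum_iA_i\Big)=\sum_{i_1,\dots,i_q}D(A_{i_1},\dots,A_{i_q})$$

in (4). For a term with $p$ distinct indices, we condition on those $p$ paths and apply (7), with $w$ the sum of their $\eta_i$.

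*Step 3: terms with no repeated index.* There are $m^q(1+O(1/m))$ such terms. Write $D=D(A_1,\dots,A_q)$. By independence, $\mathrm ED=\det\mathrm EA_1$, and

$$\mathrm E\Big[D\sum_{i\le q}\eta_i\Big]=\det(\mathrm EA_1)\,\mathrm E\big[\eta_1\operatorname{tr}\big((\mathrm EA_1)^{-1}A_1\big)\big]=\mathrm E[g_1\operatorname{tr}A_1]+O(\ell/\sqrt m).$$

Here we used $\mathrm E\|A_1\|\le\operatorname{tr}\mathrm EA_1\le C$, which holds by convexity. It also shows that $\mathrm E[g_1\operatorname{tr}A_1]$ is bounded. By (2) and (6), this vector equals $\tau+\mathcal PR(z)$.

Since $D\ge0$, the remainder in (7) stays $O(1/m)$ after multiplying by $D$ and taking means. Insert (5), use $\partial\varphi_S/\partial S=\frac12\nabla^2\varphi_S$, and substitute $dx=m^{-q/2}dz$. These terms contribute

$$\int\psi\Big(h_0\varphi+\frac{h_0\pi-\langle h_1,\nabla\varphi\rangle}{\sqrt m}\Big)dz+\frac{h_0}{\sqrt m}\int\psi\,\langle\mathcal PR,\nabla\varphi\rangle\,dz+O\Big(\frac{e_m}{\sqrt m}\Big).$$

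In the second integral, move the derivative from $R$ to the compactly supported Lipschitz function $\psi\nabla\varphi$. By (6), that integral is $O(e_m)$.

*Step 4: terms with a repeated index.* There are $O(m^p)$ terms with $p<q$ distinct indices. By (7), the conditional mean of the factor $h(\cdot)$ is at most

$$Cm^{-q/2}\big(e^{-2c\|z\|^2}+1/m\big)\tag{8}$$

in absolute value.

Let $o_i$ be the diameter of the range of $g_i$ on $\{\|x\|\le2\ell/\sqrt m\}$. Lemma 1(a) and $o_i\le2L$ give $\mathrm Eo_i^n\le C\ell/\sqrt m$ for $1\le n\le q$. By Lemma 2 and independence, the terms with $p$ distinct indices contribute at most

$$C\ell\,m^{p-q/2}(\ell/\sqrt m)^p\le\ell^Cm^{(p-q)/2}.$$

This is $O(e_m/\sqrt m)$ if $p\le q-2$. For $p=q-1$, the same estimate disposes of the $1/m$ part of (8).

It remains to treat the Gaussian part of (8) when exactly one index occurs twice. Independence, $\mathrm EA_i\preceq2I$, (2) and (6) give

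$$0\le\mathrm ED(A_1,A_1,A_2,\dots,A_{q-1})\le C\,\mathrm E\big[(\operatorname{tr}A_1)^2-\operatorname{tr}A_1^2\big]=C\sqrt m\,\mathcal QR(z).$$

The smooth function $W(z)=\chi(z/2\ell)e^{-c\|z\|^2}$ satisfies $|\psi(z)|e^{-2c\|z\|^2}\le CW(z)$. The remaining contribution is therefore at most

$$Cm^{q-1}\,m^{-q}\,\sqrt m\int W\,\mathcal QR\,dz .$$

Integrating by parts twice and using (6), we find that this is $O(e_m/\sqrt m)$. □

### 3.3 Proof of Theorem 1

Taking coordinate functions for $f$ in (3) gives

$$m\int h(\theta)\,\mathrm EX_m(\theta)\,d\theta=h_0\int z\,\pi(z)\,dz+h_1+O(e_m).\tag{9}$$

Under B.1, $\dot H$ is the fully symmetric third derivative of $G$. So the first two terms of $\pi$ add up to $\frac12\operatorname{div}((\dot Hz)z\,\varphi)$. Integration by parts gives the following contributions to $\int z_a\pi$, with derivatives taken at $0$:

- the first two terms give $-\frac12\operatorname{tr}(\Sigma\,\partial_aH)$;
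- the third gives $\sum_b\partial_b\Sigma_{ab}$;
- the fourth gives zero;
- the fifth gives $-\tau_a=-\sum_b\partial_b\Sigma_{ab}+\frac12\partial_a\operatorname{tr}\Sigma$.

Their sum is $\frac12\partial_aT(0)=\beta_a$. A dither density has $h_0=1$ and $h_1=0$, so (9) proves (c).

We now remove the dither. Define

$$\Psi(\theta)=\max_{x\in\mathfrak D}\{\langle\theta,x-X_m^*\rangle-\Phi(x)+\Phi(X_m^*)\}.$$

This function is convex and nonnegative, vanishes at $0$, and has subgradient $X_m(\theta)-X_m^*$ at $\theta$. Thus, for every vector $u$,

$$\langle X_m(\theta)-X_m^*,u\rangle_+\le\Psi(\theta+u)\le\langle X_m(\theta+u)-X_m^*,\theta+u\rangle .$$

Fix $a>0$. Sum over the $2q$ vectors $u$ of length $a$ along the coordinate axes, put $\theta=\Theta$, and take means. The terms in $X_m^*$ on the right cancel, because $\Theta$ is centered and independent of the paths. Hence

$$a\,\mathrm E\|X_m(\Theta)-X_m^*\|\le\sum_u\mathrm E\langle X_m(\Theta+u),\Theta+u\rangle.\tag{10}$$

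The right side does not depend on the choice of $X_m^*$. If $\rho$ is the density of $\Theta$, we can evaluate it by (9) with the admissible kernels $\theta_j\rho(\theta-u)$. Taking $a=1$ gives

$$\mathrm E\|X_m(\Theta)-X_m^*\|=O(1/m).\tag{11}$$

Together with (3) for $h=\rho$, this proves the inequality in (a). Linear $f$ gives $\|b_m\|\le C/m$. The $2\ell$-Lipschitz function $\min(\|z\|^2,\ell^2)$ and Lemma 1(b) give convergence of the second moment. The same argument applies in the original norm, so $mv_m\to\operatorname{tr}V$.

Finally, under B.2 the density of $a\Theta$ is admissible for every $a>0$. Apply (10) with $a\Theta$ in place of $\Theta$. By (9) and B.1, $m$ times its right side tends to

$$\sum_u\mathrm E\langle\beta+a\Theta+u,\,a\Theta+u\rangle=2qa^2\big(1+\mathrm E\|\Theta\|^2\big).$$

Also $m\,\mathrm EX_m(a\Theta)\to\beta$ by (9). Hence $\limsup_m\|mb_m-\beta\|\le2qa(1+\mathrm E\|\Theta\|^2)$. Letting $a\to0$ proves (b). □

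### 3.4 A Finite-Sample Bound

Theorem 1 does not track the dimension. For strongly convex paths, a replace-one argument in the style of Bousquet and Elisseeff (2002) gives an explicit bound with the correct dimension dependence.

**Theorem 2** *Let the feasible set be $\mathbb R^q$, and assume that*

*(i) every path is $\lambda$-strongly convex;*

*(ii) $Y-G$ is $\sigma$-Lipschitz;*

*(iii) $\nabla^2G\preceq\Lambda I$, and $\nabla^2G$ is $K$-Lipschitz.*

*Then, for every $m$,*

$$\|b_m\|\le\frac1m\Big(\frac{8\sqrt q\,\Lambda\sigma}{\lambda^2}+\frac{K\sigma^2}{2\lambda^3}\Big).$$

*For each $q\ge2$ there is a problem with $(\lambda,\Lambda,\sigma,K)=(1,2,5,0)$ and $m\|b_m\|\to\sqrt{q-1}/4$.*

**Proof:** Let $X=X_m^*$. Let $X'$ be the solution after $Y_1$ is replaced by an independent path $Y_0$. Since $Y_0-Y_1$ is $2\sigma$-Lipschitz, strong convexity gives $\|X'-X\|\le r:=2\sigma/(\lambda m)$.

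Among the tuples of path subgradients at $X'$ that sum to zero, choose the one of least norm. By exchangeability, its component $g_0\in\partial Y_0(X')$ has mean zero. So $d=g_0-\nabla Y_0(X)$ satisfies $\mathrm Ed=-\mathrm E\nabla G(X)$.

Put $B(y)=Y_0(X+y)-Y_0(X)-\langle\nabla Y_0(X),y\rangle$. Since $B\ge0$, $d\in\partial B(X'-X)$, and $Y_0$ is independent of $X$,

$$\mathrm E\big(\langle d,y\rangle-r\|d\|\big)_+\le\mathrm EB(y)\le\Lambda\|y\|^2/2\quad\text{for every fixed }y.\tag{12}$$

Average (12) over $y\sim N(0,r^2I)$. A standard normal variable $Z_0$ has $\mathrm E(Z_0-1)_+>1/16$, so $\mathrm E\|d\|\le8\Lambda qr$. Taking $y=\mathrm Ed/\Lambda$ in (12) then gives

$$\|\mathrm Ed\|^2\le2\Lambda r\,\mathrm E\|d\|\le16\Lambda^2qr^2 .$$

Strong convexity also gives $\mathrm E\|X-x^*\|^2\le\sigma^2/(\lambda^2m)$. The bound follows from

$$\lambda\|b_m\|\le\|Hb_m\|\le\|\mathrm E\nabla G(X)\|+\tfrac K2\,\mathrm E\|X-x^*\|^2 .$$

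For the example, put $n=q-1$ and use coordinates $x_0,\dots,x_n$. Independently, let $J$ be uniform on $\{1,\dots,n\}$, $s$ a random sign, and $U$ uniform on the unit ball. Define $v$ by $\langle v,x\rangle=\sqrt n\,x_J+sx_0$, so that $\mathrm Evv^T=I$. Let $\nu(t)=t^2/2$ for $|t|\le n^{-1/2}$, continued along its tangent lines. Take

$$Y(x)=\|x\|^2+\nu(\langle v,x\rangle)-\mathrm E\nu(\langle v,x\rangle)+sx_J+\langle U,x\rangle .$$

Then $G(x)=\|x\|^2$, and (i)–(iii) hold with the stated constants. All solutions have norm at most 5, so Theorem 1(b) applies on the ball of radius 6. The term in $U$ ensures A.3 and B.2.

Near $0$, $\operatorname{tr}\Sigma(x)=\operatorname{tr}\Sigma+2\sqrt n\,x_0+O(\|x\|^2)$. Since $H(x)=2I$, formula (1) gives $\|\beta\|=\sqrt n/4$. □

## 4 CHOOSING THE SAMPLE-SIZE SEQUENCE

By Theorem 1, one solution computed from $N$ paths has mean squared error (MSE) asymptotic to $\operatorname{tr}V/N$. We call $\overline X_k$ *efficient* if $N_k\,\mathrm{MSE}(\overline X_k,x^*)\to\operatorname{tr}V$. This criterion counts sample paths and does not include the work of the solver.

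**Theorem 3** *Assume that*

*(i) A.1–A.3 hold;*

*(ii) the sample sizes are deterministic, $m_k\to\infty$, and each iteration uses new paths;*

*(iii) $X_k$ is within $\varepsilon_k$ of a minimizer of the $k$th sample-path problem, where the $\varepsilon_k$ are deterministic and $\sum_{j\le k}m_j\varepsilon_j=o(\sqrt{N_k})$.*

*Then*

*(a) $\overline X_k$ is efficient if $k^2/N_k\to0$;*

*(b) under B.1 and B.2,*

$$N_k\,\mathrm{MSE}(\overline X_k,x^*)=(1+o(1))\Big(\operatorname{tr}V+\|\beta\|^2\frac{k^2}{N_k}\Big),$$

*so the condition in (a) is also necessary when $\beta\ne0$.*

**Proof:** Let $\tilde X_j$ be the sample-path minimizer nearest to $X_j$. Condition on the earlier iterations and on any internal randomness of the solver. Write $\tilde X_j-x^*=\tilde b_j+d_j$, where $\tilde b_j$ is the conditional mean.

The $d_j$ are martingale differences. Theorem 1 is uniform over choices of minimizer, so $m_j\|\tilde b_j\|\le C$ and $m_j\mathrm E\|d_j\|^2\to\operatorname{tr}V$. By (iii),

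$$\sqrt{N_k}(\overline X_k-x^*)=\frac1{\sqrt{N_k}}\sum_{j\le k}m_jd_j+\frac1{\sqrt{N_k}}\sum_{j\le k}m_j\tilde b_j+o(1),\tag{13}$$

where the last term has a deterministic bound. The first term has mean zero and second moment tending to $\operatorname{tr}V$. The second has norm at most $Ck/\sqrt{N_k}$, which proves (a).

Under B.1 and B.2, $m_j\tilde b_j\to\beta$ uniformly. The second term is then $k(\beta+o(1))/\sqrt{N_k}$, which proves (b). □

For example, let $m_k\asymp k^p$ with $p>0$, and suppose (b) applies with $\beta\neq0$. The average is efficient for $p>1$ and loses a constant factor for $p=1$. For $p<1$ its MSE has the slower order $N_k^{-2p/(1+p)}$.

Condition (iii) holds whenever $\varepsilon_k=o(N_k^{-1/2})$, because $\sum_{j\le k}m_j/\sqrt{N_j}\le2\sqrt{N_k}$. The rule $\varepsilon_k\asymp m_k^{-1/2}$, which suits a single solution, does not protect the average. If $m_k\asymp k^p$, solver errors of that size in a common direction add a term of order $\sqrt k$ to (13).

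## 5 AN RA ALGORITHM FOR SLOWLY GROWING SAMPLES

### 5.1 Overview

A bias of the form $\beta/m$ can be cancelled by the half-sample correction of Quenouille (1949). For nonsmooth problems, lattice effects can prevent $mb_m$ from converging, as the quantile example in Section 3 shows. Theorem 1(c) removes this obstacle. The procedure below combines the two devices and does not estimate $H$, $\Sigma$ or $\beta$.

### 5.2 Procedure Listing

**Given:** A Lipschitz bound $L$, a dither distribution, even sample sizes $\{m_k\}$, and tolerances $\{\varepsilon_k\}$.

**Find:** An estimate of $x^*$.

0. Set $k=1$.
1. Draw $m_k$ new paths and a new dither $\Theta$. Let $\Phi'$ and $\Phi''$ be the sums of the first and second halves of the paths.
2. Find points $X$, $X'$ and $X''$ within $\varepsilon_k$ of the minimizers over $\mathfrak D$ of $\Phi'+\Phi''-\langle\Theta,\cdot\rangle$, $\Phi'-\langle\Theta,\cdot\rangle$ and $\Phi''-\langle\Theta,\cdot\rangle$, respectively.
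3. Set $X_k=2X-(X'+X'')/2$.
4. Report $\overline X_k=\sum_{j\le k}m_jX_j/N_k$. Increase $k$ by one and return to Step 1.

### 5.3 Efficiency

**Theorem 4** *Assume that*

*(i) A.1–A.3 and B.3 hold;*

*(ii) $m_k\asymp k^p$ for some $p>1/2$;*

*(iii) $\varepsilon_k=o(N_k^{-1/2})$, with both sequences deterministic.*

*Then the procedure of Section 5.2 satisfies $N_k\,\mathrm{MSE}(\overline X_k,x^*)\to\operatorname{tr}V$.*

**Proof:** By (iii), solver errors change $\overline X_k$ by $o(N_k^{-1/2})$. We may therefore take the three solutions to be exact. They are unique w.p.1, so the $X_k$ are independent.

By Theorem 1(c), the terms in $\beta$ cancel in Step 3, and $X_k$ has bias $O(m_k^{-3/2}\log^Cm_k)$. The second term of (13) is thus

$$O\Big(N_k^{-1/2}\sum_{j\le k}m_j^{-1/2}\log^Cm_j\Big),$$

which tends to zero for $p>1/2$.

For the variance, let $\bar\xi_m$ be the average of the $m$ path gradients at $x^*$. Under A.1 and A.2, $\sqrt m(X_m^*-x^*+H^{-1}\bar\xi_m)\to0$ in probability (Niemiro 1992). By (11), the same is true of $X_m(\Theta)$.

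By (3) and Lemma 1(b), $m\|X_m(\Theta)-x^*\|^2$ converges in law to $\|Z\|^2$, and its mean converges to $\mathrm E\|Z\|^2$. It is therefore uniformly integrable, as is $m\|\bar\xi_m\|^2$. So the linear representation also holds in mean square.

Apply it to the three solutions. The two half-sample gradient averages have midpoint $\bar\xi_{m_k}$, so $\sqrt{m_k}(X_k-x^*+H^{-1}\bar\xi_{m_k})\to0$ in mean square. Hence $m_k\operatorname{tr}\operatorname{Cov}X_k\to\operatorname{tr}V$, and (13) completes the proof. □

## 6 CONCLUDING REMARKS AND FUTURE RESEARCH

Under A.1–A.3, kinks in convex sample paths can enlarge the error of linearization, but the bias remains $O(1/m)$. Under B.1 and B.2, it has the same leading term as for smooth paths. When that term is nonzero, linear growth of the sample sizes is the exact threshold, among polynomial schedules, for efficiency of the usual RA average.

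Three questions remain open.

(i) Theorem 1 assumes an interior minimizer, a nonrandom Lipschitz bound and a nonsingular gradient covariance. Extensions to active constraints and to moment conditions would cover more applications.

(ii) We do not know whether the exponent $1/2$ in Theorem 4 is sharp. Further terms of (3) could support higher-order corrections, but may require assumptions on higher Hessian minors.

(iii) Theorem 2 identifies the factor $\sqrt q$ only for strongly convex paths. The dimension dependence for general convex paths, including linear recourse functions, is not determined here.
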